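# Estimating the approximation error in policy evaluation: optimal rates through time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the approximation error in policy evaluation can be estimated from ordinary transition data, with a sample size that does not grow with the number of states. Let $H$ be the effective horizon, and let the reward be a bounded function of the state. For one trajectory of length $N$, we show that the minimax mean-squared error is of order
$$H^2\min\{1,\ \sqrt{H/N}+\tau_0/N+H\Delta_0\},$$
where $\tau_0\ge 8H$ bounds the relaxation time and $\Delta_0$ bounds the entropy production of the chain. For reversible chains, the error can therefore be estimated to accuracy $\epsilon$ from $\Theta(H^5/\epsilon^4+\tau_0H^2/\epsilon^2)$ transitions, even if no state is visited twice. The optimal algorithm stores three numbers and has no tuning parameters. Its rate is also locally optimal at every realizable reversible instance, up to the kurtosis of the return. In contrast, no number of i.i.d. transitions suffices. With $n$ parallel trajectories of a reversible chain, the length needed for a fixed small accuracy $\epsilon/H$ is $\Theta(\max\{\sqrt H,\,H/\log n\})$.

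## 1 Introduction

Policy evaluation asks for the discounted value $v^*$ of each state of a Markov chain, given sampled transitions and rewards. It is a subroutine of most reinforcement learning methods. On large state spaces it is carried out in a linear feature space $\mathbb S$, and temporal difference (TD) methods then converge to a point $\bar v\in\mathbb S$ that may differ from $v^*$.

Li, Lan and Pananjady [9] divide the error of such a method into an approximation error, a deterministic error and a stochastic error. They design an algorithm that nearly matches lower bounds on the last two. The approximation error $\|\bar v-v^*\|_\Pi$ remains, and it governs their Markovian analysis: their guarantee takes different forms according to whether it vanishes, and their stopping criterion is stated relative to it. They treat it as unknown.

There is a reason for this. The usual estimate of $\|v-v^*\|_\Pi^2$ needs two independent continuations from the same state, and on a large state space no state may be seen twice. This leads to our question:

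> *When can the approximation error be estimated without any dependence on the number of states, and how many samples does it take?*

The answer depends on time reversal. The past and future of a Markov chain are independent given the present. If the chain is reversible, the past read backwards is the missing second continuation. We determine how much this observation yields, and show that no method extracts more.

### 1.1 Related work

Mou, Pananjady and Wainwright [10], Amortila, Jiang and Szepesvári [1], and Duan and Wainwright [4] study how misspecification enters the error of policy evaluation. Their bounds take the size of the misspecification as given.

The closest work on estimating it is negative. Sutton and Barto [15, §11.6] show that neither the value error nor the Bellman error is determined by the stream of features and rewards. The positive results known to us use repeated sampling from a state [2, 13], a regression estimate of the Bellman operator [5], or smooth dynamics [20]. Xie and Jiang [19] select among candidates when one of them is assumed to be accurate. Ollivier [12] uses reversibility to interpret TD as gradient descent. We know of no earlier minimax rate for estimating the value error from a trajectory on an unrestricted state space.

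Several of our ingredients come from elsewhere:

- The symmetry between past and future for reversible chains is classical.
- Lower bounds based on the absence of repeated states appear in [10], and fourth-root rates are familiar from mixture models [3].
- Lemma 3 uses a Cauchy–Schwarz argument from stochastic thermodynamics [14]; see also [11].
- Square-root acceleration for reversible chains is known in deterministic policy evaluation [6].
- Theorem 3 uses moment matching [18]. Its two regimes parallel those found for estimating a population of coins [16, 17].

### 1.2 Contributions and organization

- **Lower bounds.** We identify three obstacles to estimating the error from a trajectory: noise in the return, slow mixing and irreversibility. We also prove an instance-specific bound and a bound for parallel trajectories.
- **An optimal algorithm in the Markovian setting.** Correlating forward and backward temporal differences attains all three worst-case terms at once. It attains the instance-specific bound up to the kurtosis of the return.
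- **Acceleration with parallel trajectories.** For reversible chains, Chebyshev extrapolation allows trajectories much shorter than the horizon. The saving is logarithmic in the number of trajectories and stops at length $\sqrt H$. Neither limit can be improved.

Section 2 sets up the problem and Section 3 states the lower bounds. Sections 4 and 5 present the algorithms. All proofs are in Section 6.

### 1.3 Notation

We write $\langle f,g\rangle_\Pi=\sum_s\pi(s)f(s)g(s)$, with norm $\|\cdot\|_\Pi$. For a random variable, $\|X\|_4=(\mathbb EX^4)^{1/4}$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 Background and problem setting

### 2.1 Markov reward processes and time reversal

A Markov reward process (MRP) consists of an irreducible aperiodic kernel $P$ on $[D]$, a reward $r:[D]\to\mathbb R$, and a discount factor $\gamma\in[\tfrac12,1)$. Let $\pi$ be the stationary distribution, and put
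$$H=(1-\gamma)^{-1},\qquad v^*=(I-\gamma P)^{-1}r,\qquad q(s,s')=\pi(s)P(s,s').$$
The reversed kernel is $P^\leftarrow(s,s')=q(s',s)/\pi(s)$, with value function $v^\leftarrow=(I-\gamma P^\leftarrow)^{-1}r$. The *relaxation time* and the *entropy production* are
$$\tau=1+2\sum_{k\ge1}\|P^k-\mathbf 1\pi\|_\Pi,\qquad \Delta=\sum_{s,s'}q(s,s')\log\frac{q(s,s')}{q(s',s)}.$$
The chain is reversible exactly when $\Delta=0$. In that case $\tau=(1+\lambda_*)/(1-\lambda_*)$, where $\lambda_*$ is the largest modulus of a nontrivial eigenvalue.

For a stationary trajectory $(s_t)_{t\in\mathbb Z}$, define the centered returns
$$U_t^+=\sum_{j\ge0}\gamma^jr(s_{t+j})-v^*(s_t),\qquad U_t^-=\sum_{j\ge0}\gamma^jr(s_{t-j})-v^\leftarrow(s_t).$$
Let $V=\max_\pm\mathbb E(U_0^\pm)^4$. For a reversible chain with $V>0$, the kurtosis of the return is $\kappa=V/(\mathbb E(U_0^+)^2)^2$.

Our rewards depend only on the state, whereas [9] lets them depend on the transition. Some restriction is necessary: until a state repeats, reward noise cannot be told apart from variation of the reward across states [15, §11.6].

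### 2.2 Observation models and problem statement

We observe $n$ independent stationary trajectories, each with $L$ transitions and their rewards. The case $L=1$ is the i.i.d. model of [9]. The case $n=1$, $L=N$ is its Markovian model.

Given a candidate $v:[D]\to\mathbb R$, the goal is to estimate
$$\mathcal E=\|v-v^*\|_\Pi .$$
When $v$ is the projected fixed point $\bar v=\Pi_{\mathbb S}(r+\gamma P\bar v)$, this is the approximation error. Corollary 1 covers the case where $\bar v$ must itself be learned.

Let $\mathcal C(\tau_0,\Delta_0)$ contain all instances, with any number of states, that satisfy $\|r\|_\infty\le1$, $\|v\|_\infty\le H$, $\tau\le\tau_0$ and $\Delta\le\Delta_0$. The minimax risk is
$$\mathfrak M(n,L;\tau_0,\Delta_0)=\inf_{\widehat{\mathcal E}}\ \sup_{\mathcal C(\tau_0,\Delta_0)}\mathbb E(\widehat{\mathcal E}-\mathcal E)^2 .$$
Estimators see the identities of the states and know $D,v,\gamma,\tau_0,\Delta_0$. Since $\mathcal E\le2H$, reporting zero has risk at most $4H^2$.

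## 3 Lower bounds

### 3.1 Worst-case lower bound for a single trajectory

**Theorem 1.** *For all $N\ge1$, $\tau_0\ge8H$ and $\Delta_0\ge0$,*
$$\mathfrak M(1,N;\tau_0,\Delta_0)\ \ge\ cH^2\min\Big\{1,\ \sqrt{\tfrac HN}+\tfrac{\tau_0}N+H\Delta_0\Big\}.$$

The proof, in Section 6.2, uses one feature and $O(N^2)$ states. Each term comes from a realizable instance and an alternative whose value function is far from all of $\mathbb S$. The bound therefore also applies to testing whether $\bar v=v^*$.

The last term does not decrease with $N$. Entropy production $\Delta_0\le 1/H$ can conceal an error of order $H^{3/2}\sqrt{\Delta_0}$ from a trajectory of any length.

### 3.2 Instance-specific lower bound

Fix a reversible MRP with $V>0$. A *refinement* is a reversible MRP with a map $o$ from its states onto $[D]$, such that its reward is $r\circ o$ and $(o(s_0),o(s_1))$ has law $q$ in stationarity. The candidate is $v^*\circ o$.

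Refinements describe state information that the features have missed. If $v^*\in\mathbb S$, then $v^*\circ o$ is the projected fixed point of every refinement under the inherited features. The matrices that determine the i.i.d. stochastic error in [9] are also unchanged.

Let $\mathfrak M_{\rm loc}(N)$ be the minimax risk from one trajectory of length $N$, over refinements with fourth moment at most $2V$ and relaxation time at most $2(\tau+H)$.

**Theorem 2.** *Every reversible MRP with $V>0$ satisfies*
$$\liminf_{N\to\infty}\sqrt N\,\mathfrak M_{\rm loc}(N)\ \ge\ c\,\sqrt{HV}/\kappa .$$

The proof is in Section 6.3.

### 3.3 Lower bound for parallel trajectories

Define
$$\Lambda=\sqrt{L\min\{L,\log n\}/H}.$$

**Theorem 3.** *If $n\ge3$, $1\le L\le H\log n$ and $\tau_0\ge2H$, then*
$$\mathfrak M(n,L;\tau_0,0)\ge cH^2e^{-C\Lambda}.$$

The proof is in Section 6.4. For $L=1$ we have $\Lambda\le1$. So i.i.d. transitions improve on reporting zero by at most a constant factor, however many there are, even for reversible chains.

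## 4 An algorithm for the Markovian setting

Define the forward and backward temporal differences
$$\delta_t^\pm=r(s_t)+\gamma v(s_{t\pm1})-v(s_t).$$
Given $s_t$, their discounted sums are independent, with means $v^*(s_t)-v(s_t)$ and $v^\leftarrow(s_t)-v(s_t)$. The following algorithm averages the product of the two sums in one pass.

> **Algorithm 1 (two-sided temporal differences).**
> Set $g=z=Q=0$. For $t=1,\dots,N-1$, update in order
> $$g\leftarrow\delta_t^-+\gamma g,\qquad z\leftarrow g+\gamma z,\qquad Q\leftarrow Q+z\,\delta_t^+/N.$$
> Return $\widehat{\mathcal E}=\sqrt{\max\{Q,0\}}$.

**Theorem 4.** *For any MRP and candidate, let $\zeta=\max\{\|v-v^*\|_\infty,\|v-v^\leftarrow\|_\infty\}$. If $N\ge H$, then Algorithm 1 satisfies*
$$\mathbb E(\widehat{\mathcal E}-\mathcal E)^2\le C\Big\{\sqrt{\tfrac{HV}N}+\tfrac{(H+\tau)\zeta^2}N+H\|v^*\|_\infty^2\Delta\Big\}.$$

The proof is in Section 6.5.

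**Comparison with the lower bounds.** On $\mathcal C(\tau_0,\Delta_0)$ we have $V\le16H^4$, $\zeta\le2H$ and $\|v^*\|_\infty\le H$. Theorems 1 and 4, together with the trivial bound $4H^2$, give for $\tau_0\ge8H$
$$\mathfrak M(1,N;\tau_0,\Delta_0)\asymp H^2\min\Big\{1,\ \sqrt{\tfrac HN}+\tfrac{\tau_0}N+H\Delta_0\Big\}.$$
In particular, the relaxation time does not multiply the leading term. Theorem 4 also gives $\limsup_N\sqrt N\,\mathfrak M_{\rm loc}(N)\le C\sqrt{HV}$, which matches Theorem 2 up to the factor $\kappa$.

**Comparison with learning.** Consider the two-state example of [9, §6.1] with $\gamma\ge3/4$. It is reversible, with $V\asymp H^4$ and $\kappa\asymp1$. As $\epsilon\to0$, learning its value function to accuracy $\epsilon$ takes order $H^3/\epsilon^2$ samples. Verifying that accuracy against refinements takes order $H^5/\epsilon^4$.

**Corollary 1.** *Let $P$ be reversible, and suppose $\|u\|_\infty\le b\|u\|_\Pi$ for all $u\in\mathbb S$. Let $\widehat v\in\mathbb S$ be independent of the trajectory, with $\mathbb E\|\widehat v-\bar v\|_\Pi^2\le\epsilon^2$. For $N\ge H$, Algorithm 1 applied to $\widehat v$ satisfies*
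$$\mathbb E\big(\widehat{\mathcal E}-\|\bar v-v^*\|_\Pi\big)^2\le C\Big\{\sqrt{\tfrac{HV}N}+\tfrac{(H+\tau)(\|\bar v-v^*\|_\infty^2+b^2\epsilon^2)}N+\epsilon^2\Big\}.$$

This follows by conditioning on $\widehat v$ in Theorem 4 and using the triangle inequality. On a fixed instance, the algorithm of [9] gives $\epsilon^2=O(1/N)$ from a separate run of length $N$. Learning $\bar v$ then contributes only lower-order terms.

## 5 An accelerated algorithm for parallel trajectories

A trajectory much shorter than $H$ does not contain a full return. For reversible chains, the missing part can be extrapolated. Let $T_m$ be the Chebyshev polynomial of degree $m$.

> **Algorithm 2 (accelerated two-sided temporal differences).**
> Set $m=\lfloor\min\{L/2,(\log n)/16\}\rfloor$, and return $0$ if $m=0$. Otherwise set $\ell=\lfloor L/(2m)\rfloor$. Define a polynomial $h$ and coefficients $a_j$ by
> $$(1-\gamma^\ell z)h(z)=1-\frac{T_m(z)}{T_m(\gamma^{-\ell})},\qquad h(z)^2=\sum_{j=0}^{2m-2}a_jz^j.$$
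> With $d_t^\pm=\sum_{j<\ell}\gamma^j\delta_{t\pm j}^\pm$, compute on each trajectory
> $$d_\ell^-\sum_{j=0}^{2m-2}a_j\,d_{(j+1)\ell}^+ .$$
> Let $Q$ be the average of these $n$ numbers, and return $\widehat{\mathcal E}=\sqrt{\max\{Q,0\}}$.

**Theorem 5.** *Let $n\ge3$ and $1\le L\le H\log n$. On every reversible instance with $\|r\|_\infty\le1$ and $\|v\|_\infty\le H$, Algorithm 2 satisfies*
$$\mathbb E(\widehat{\mathcal E}-\mathcal E)^2\le30H^2e^{-\Lambda/8}.$$

The proof is in Section 6.6. Together with Theorem 3, this determines the trajectory length needed for accuracy $\eta H$. For $\eta\le c$ and $\log n\ge C\log(1/\eta)$, it is
$$L\asymp\max\Big\{\sqrt H\log\tfrac1\eta,\ \ \frac{H\log^2(1/\eta)}{\log n}\Big\}.$$
The first term is the accelerated iteration count for reversible chains [6]. At fixed accuracy, reaching it from samples requires $e^{\Theta(\sqrt H)}$ trajectories.

## 6 Proofs

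### 6.1 Preliminary lemmas

The first lemma lets us ignore the identities of states.

**Lemma 1.** *Consider two MRPs whose state spaces $\mathcal S_0,\mathcal S_1$ map onto a common set $\mathcal X$. Suppose the reward and the candidate are the same functions of $x\in\mathcal X$ in both, and let the errors be $\mathcal E_0,\mathcal E_1$. Suppose also that the laws of the observed $x$-trajectories are within total variation distance $1/2$. Then every estimator has risk at least $(\mathcal E_1-\mathcal E_0)^2/32$ on some MRP obtained by splitting the states of one of the two. Splitting preserves $\mathcal E,\tau,\Delta,V$ and the law of the $x$-trajectory.*

*Proof.* Use the state space $\mathcal X\times[k]$, where $k$ is divisible by the size of every fiber of the two maps. For each $x$, partition $\{x\}\times[k]$ uniformly at random into equal parts, one for each original state above $x$. At each step, output a fresh uniform element of the part belonging to the current state.

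For a fixed partition, the output is a Markov chain. Its kernel is $EPE^*$, where $E$ is the isometry that extends functions to be constant on parts. The ratios $q(s,s')/q(s',s)$ and the conditional laws of the returns are unchanged. This proves the last assertion.

Suppose $T$ states are observed. Some output repeats with probability at most $T^2|\mathcal S_i|/k$, which is at most $1/8$ for large $k$. Condition on the original trajectories and on no repetition, and average over the partition. By symmetry, the outputs are uniform among distinct elements with the given $x$-coordinates.

The two averaged data laws are therefore within total variation $1/2+1/8+1/8=3/4$. Le Cam's two-point bound [8, Ch. 2] gives risk at least $\frac14(\mathcal E_1-\mathcal E_0)^2\cdot\frac12(1-\frac34)$. ∎

**Lemma 2.** *If $X_t$ is a function of $(s_j)_{j\le t}$ and $\|X_t\|_4\le g$ for all $t$, then*
$$\mathbb E\Big(\sum_{t=0}^{N-1}X_tU_t^+\Big)^2\le2HNg^2\sqrt V.$$
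*The same bound holds for $U_t^-$ when $X_t$ is a function of $(s_j)_{j\ge t}$.*

*Proof.* For $t\le u$, the variable $U_t^+-\gamma^{u-t}U_u^+$ is a function of $(s_j)_{j\le u}$. Given these states, $U_u^+$ has mean zero. By Hölder's inequality,
$$\mathbb E[X_tU_t^+X_uU_u^+]=\gamma^{u-t}\,\mathbb E[X_tX_u(U_u^+)^2]\le\gamma^{u-t}g^2\sqrt V.$$
Sum over pairs, using $\sum_{j\in\mathbb Z}\gamma^{|j|}\le2H$. The second claim is the first applied to the reversed chain. ∎

**Lemma 3.** $\|v^*-v^\leftarrow\|_\Pi^2\le H\|v^*\|_\infty^2\Delta$.

*Proof.* Let $w=v^*-v^\leftarrow$, so that $(I-\gamma P^\leftarrow)w=\gamma(P-P^\leftarrow)v^*$. Put $F=q-q^\top$ and
$$\mathcal D=\tfrac14\sum_{s,s'}(q+q^\top)(s,s')\,(w(s)-w(s'))^2.$$
Take the inner product of the equation with $w$. The columns of $F$ sum to zero, so
$$(1-\gamma)\|w\|_\Pi^2+\gamma\mathcal D=\gamma\sum_{s,s'}F(s,s')\,(w(s)-w(s'))\,v^*(s').$$
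The inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ gives $\sum F^2/(q+q^\top)\le\Delta$. By Cauchy–Schwarz, the right side is at most
$$2\gamma\|v^*\|_\infty\sqrt{\Delta\mathcal D}\le\gamma\mathcal D+\gamma\|v^*\|_\infty^2\Delta .$$
Cancel $\gamma\mathcal D$ and multiply by $H$. ∎

**Coin chains.** Several constructions use the following family. Fix $\lambda\in(0,1)$ and a finitely supported law $\nu$ on $[0,1]$. The state is $(x,p)$ with $x\in\{\pm1\}$, and both the reward and the single feature equal $x$. With probability $1-\lambda$, the state is redrawn from $\mathrm{Unif}\{\pm1\}\otimes\nu$. Otherwise $p$ is kept and $x$ flips with probability $p$.

This chain is reversible, has $\tau\le2/(1-\lambda)$, and satisfies
$$v^*(x,p)=\frac{x}{z(p)},\qquad z(p)=1-\gamma\lambda(1-2p). \tag{1}$$
The distance from $v^*$ to $\mathbb S$ is therefore the standard deviation of $1/z(p)$ under $\nu$.

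The redraw times have the same law for every $\nu$. Given these times, a trajectory splits into independent *pieces*. Each piece has a uniform initial sign and i.i.d. $\mathrm{Bernoulli}(p)$ flips, with a fresh $p\sim\nu$.

### 6.2 Proof of Theorem 1

It suffices to prove the bound for each of the three terms separately. In each case we apply Lemma 1 to a realizable null and an alternative. The candidate is the value function of the null, so $\mathcal E_0=0$.

**Noise.** Take coin chains with $\lambda=\gamma$, and let $p_0=1/(4H)$. Under the null, $p=p_0$. Under the alternative, $p=p_0(1\pm\eta)$ with equal probabilities, where $\eta^4=\min\{1,H/N\}$. All values of $z(p)$ lie in $[1/H,3/H]$, so (1) gives $\mathcal E_1\ge\eta H/72$.

Let $\rho=\eta^2p_0/(1-p_0)\le\eta^2/(2H)$. On a piece with $j$ transitions, the divergence of the alternative from the null satisfies
$$\mathrm{KL}\le\log(1+\chi^2)=\log\frac{(1+\rho)^j+(1-\rho)^j}2\le\log\cosh(\rho j)\le\frac{\rho^2j^2}2.$$
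The sum of $j^2$ over pieces counts ordered pairs of transitions in a common piece. Its expectation is at most $\sum_{t,u}\gamma^{|t-u|}\le2HN$. The total divergence is thus at most $\rho^2HN\le1/4$, and Pinsker's inequality bounds the total variation by $1/2$. Lemma 1 gives risk at least $cH^2\min\{1,\sqrt{H/N}\}$.

**Mixing.** Take coin chains with $\lambda=1-2/\tau_0$. Under the null, $p=0$. Under the alternative, $p=1/2$ with probability $\alpha=1/(2+4N/\tau_0)$, and $p=0$ otherwise.

The expected number of pieces is $1+2N/\tau_0$. So the value $p=1/2$ appears with probability at most $1/2$, which bounds the total variation. Also $1/z(0)-1/z(1/2)\ge4H/5-1\ge0.3H$. Hence
$$\mathcal E_1^2\ge0.09H^2\alpha(1-\alpha)\ge cH^2\min\{1,\tau_0/N\}.$$

**Irreversibility.** Let $p=1/(4H)$ and $\eta\in[0,1/2]$. On $\{\pm1\}^2$, with reward and feature $x$, move from $(x,y)$ as follows:

- With probability $p(1+\eta y)$, flip $x$ and redraw $y$ uniformly.
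- With probability $p(1-\eta y/2)$, keep $x$ and flip $y$.
- Otherwise stay.

If $y$ is uniform, then $x$ flips with probability $p$, and the next $y$ is uniform whether or not $x$ flips. So $\pi$ is uniform. By induction, the flips of $x$ are i.i.d. $\mathrm{Bernoulli}(p)$, and the law of the $x$-trajectory does not depend on $\eta$.

Direct calculation gives
$$Px=(1-2p)x-2p\eta\,xy,\qquad Py=(1-3p)y,\qquad P(xy)=(1-3p)xy.$$
Thus $P$ has norm at most $1-p$ on mean-zero functions, and $\tau\le2/p=8H$. The value function is $Ax-Bxy$, where
$$A=\frac1{1-\gamma+2\gamma p},\qquad B=\frac{2\gamma p\eta A}{1-\gamma+3\gamma p}\ge\frac{2\eta H}{21}.$$
The entropy production is
$$\Delta=\frac{p\eta}2\Big(\log\frac{1+\eta}{1-\eta}+\log\frac{1+\eta/2}{1-\eta/2}\Big)\le3p\eta^2.$$
Take $\eta=0$ for the null and $\eta=\min\{1/2,\sqrt{H\Delta_0}\}$ for the alternative. Both belong to the class, and $\mathcal E_1^2=B^2\ge cH^2\min\{1,H\Delta_0\}$. ∎

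### 6.3 Proof of Theorem 2

Write $v=v^*$, and define
$$m=v+\gamma Pv,\qquad \xi(s,s')=\gamma\big(v(s')-Pv(s)\big),\qquad \sigma^2(s)=\sum_{s'}P(s,s')\xi(s,s')^2.$$
Then $U_0^+=\sum_{j\ge0}\gamma^j\xi(s_j,s_{j+1})$ is a sum of martingale differences. Its second moment given $s_0$ is $W(s_0)$, where $W=(I-\gamma^2P)^{-1}\sigma^2$. In this proof, constants in $O(\cdot)$ may depend on the fixed MRP, but not on $N$, the time index or the path.

**Step 1: the refinement.** Adjoin a hidden sign $y$. For small $J>0$, give a consecutive pair $(s,y),(s',y')$ the law
$$\tfrac14q(s,s')\,(1+\gamma yy')\,\big(1+Jyv(s)+Jy'v(s')\big).$$
This law is symmetric and its $(s,s')$-marginal is $q$, so it defines a refinement. Abbreviate $m=m(s)$, $m'=m(s')$, $\xi=\xi(s,s')$ and $\xi'=\xi(s',s)$. The stationary law is $\frac12\pi(s)(1+Jym)$, and the kernel is
$$P(s,s')\,\frac{1+\gamma yy'+Jy(m+\xi)+Jy'(m'+\xi')}{2(1+Jym)}. \tag{2}$$
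At $J=0$, this is the product of $P$ with a sign chain of correlation $\gamma$. That product has fourth moment $V$ and relaxation time at most $\max\{\tau,2H\}$. By continuity, the refinement is admissible for small $J$.

By (2), the Bellman residual of $v$ in the refinement is $Jy\sigma^2(s)/(1+Jym(s))$. At $J=0$ the kernel maps $yf(s)$ to $\gamma y(Pf)(s)$. The refined value function is therefore $v+JyW+O(J^2)$, and
$$\mathcal E_1=J\|W\|_\Pi+O(J^2). \tag{3}$$

**Step 2: the observed process.** Define $u_t$, a function of $s_0,\dots,s_t$, by
$$\mathbb P(y_t=y\mid s_0,\dots,s_t)=\tfrac12\big(1+Jym(s_t)\big)\big(1+u_t(y-Jm(s_t))\big).$$
Then $u_0=0$, and the conditional mean of $y_t$ is $Jm+u_t(1-J^2m^2)$. Multiply by (2) and sum over $y$. The conditional law of $(s_{t+1},y_{t+1})$ is
$$\tfrac12P(s,s')\Big[1+Ju_t\xi+y'\big(\gamma u_t+J(m'+\xi')(1-Jmu_t)\big)\Big]. \tag{4}$$
Computing the conditional mean of $y_{t+1}$ from (4) yields
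$$u_{t+1}=\gamma u_t+J\xi(s_{t+1},s_t)+O\big(J^3+J^2|u_t|+Ju_t^2\big).$$

Let $R_t=\sum_{j<t}\gamma^j\xi(s_{t-j},s_{t-j-1})$, so that $|R_t|\le H\|\xi\|_\infty$. As long as $|u_t|\le(H\|\xi\|_\infty+1)J$, each remainder is $O(J^3)$. The remainders are discounted by $\gamma$, so their total is also $O(J^3)$. For small $J$, induction gives $u_t=JR_t+O(J^3)$ for all $t$ and all paths.

By (4), the likelihood ratio of the observed refined process to the original process is $\prod_t(1+Ju_t\xi(s_t,s_{t+1}))$. Under the original process, $\xi$ has conditional mean zero, and reversibility gives $\mathbb E[R_t^2\mid s_t]\le W(s_t)$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}(\text{original}\,\|\,\text{refined})\le J^2\sum_{t<N}\mathbb E[u_t^2\sigma^2(s_t)]\le NJ^4\big(\langle W,\sigma^2\rangle_\Pi+O(J^2)\big).$$
Choose $J^4=1/(4N\langle W,\sigma^2\rangle_\Pi)$. Pinsker's inequality, Lemma 1 and (3) give
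$$\liminf_N\sqrt N\,\mathfrak M_{\rm loc}(N)\ge c\,\|W\|_\Pi^2\big/\sqrt{\langle W,\sigma^2\rangle_\Pi}. \tag{5}$$

**Step 3: simplification.** The second moment of the predictable quadratic variation of a martingale is at most an absolute constant times its fourth moment [7, Theorem 2.12]. Therefore
$$CV\ge\mathbb E\Big(\sum_{j\ge0}\gamma^{2j}\sigma^2(s_j)\Big)^2\ge\sum_{0\le j\le k}\gamma^{2j+2k}\langle\sigma^2,P^{k-j}\sigma^2\rangle_\Pi=\frac{\langle W,\sigma^2\rangle_\Pi}{1-\gamma^4}.$$
Hence $\langle W,\sigma^2\rangle_\Pi\le CV/H$. Also $\|W\|_\Pi^2\ge(\mathbb E(U_0^+)^2)^2=V/\kappa$. Substitute both bounds in (5). ∎

### 6.4 Proof of Theorem 3

We use coin chains with $\lambda=\gamma$, which have $\tau\le2H$. Let $k_0=\lceil15\log n\rceil$, and set
$$(k,\bar p)=\begin{cases}(L,\ 1),&L\le k_0,\\ (k_0,\ k_0/(15L)),&L>k_0.\end{cases}$$
In both cases $1/H\le\bar p\le1$ and $k/\sqrt{H\bar p}\le C\Lambda$. As $p$ ranges over $[0,\bar p]$, the affine function $z(p)$ ranges over an interval $I=[a,a']$. Here $a=1-\gamma^2\le2/H$ and $a'/a\ge1+H\bar p/4\ge5/4$.

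**Step 1: an approximation bound.** Let $E$ be the uniform distance on $I$ from $z^{-2}$ to $\mathrm{span}\{z^{-1},1,z,\dots,z^k\}$, and let $f_0$ be a best approximant. Consider
$$f(z)=\frac{1-z^2f_0(z)}{(z+a)^2}.$$
It satisfies $|f|\le E$ on $I$ and $f(0)=a^{-2}$. Its only poles are at $-a$ and $\infty$, with orders at most $2$ and $k$.

Let $G$ be the Green function of the complement of $I$ in the Riemann sphere. The maximum principle, applied to $\log|f|-kG(\cdot,\infty)-2G(\cdot,-a)$, gives
$$a^{-2}\le E\exp\{kG(0,\infty)+2G(0,-a)\}.$$
We have
$$G(0,\infty)=\log\frac{\sqrt{a'}+\sqrt a}{\sqrt{a'}-\sqrt a}\le\frac C{\sqrt{H\bar p}}.$$
Replacing $I$ by $[a,5a/4]$ can only increase $G(0,-a)$, and by scaling the resulting value is an absolute constant. Thus $E\ge cH^2e^{-C\Lambda}$.

**Step 2: two instances.** By duality for best uniform approximation, there is a finitely supported signed measure on $I$, of total absolute mass one, that annihilates the span above and integrates $z^{-2}$ to $E$. Twice its positive and negative parts are probability measures. Let $\nu_1,\nu_0$ be the corresponding laws of $p$.

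These laws have the same first $k$ moments and the same mean of $1/z$. Both chains have projected fixed point $x/\mathbb Ez$, which we take as the candidate. By (1), $\mathcal E_1^2-\mathcal E_0^2=2E$. Both errors are at most $2H$, so
$$\mathcal E_1-\mathcal E_0\ge cHe^{-C\Lambda}.$$

**Step 3: indistinguishability.** On a piece with $j\le L$ transitions, a pattern with $i$ flips has probability $\mathbb E\,p^i(1-p)^{j-i}$. If $k=L$, the two laws agree exactly.

Otherwise, expand in powers of $p$ and sum over patterns. The terms of degree at most $k$ cancel, so the total variation on a piece is at most
$$\sum_{l>k}\binom Ll(2\bar p)^l\le\sum_{l>k}\Big(\frac{2eL\bar p}l\Big)^l\le\sum_{l>k}e^{-l}\le n^{-15}.$$
The expected number of pieces is $n(1+L/H)\le n^2$. The overall total variation is therefore below $1/2$, and Lemma 1 applies. ∎

### 6.5 Proof of Theorem 4

Let $e^+=v^*-v$, $e^-=v^\leftarrow-v$ and $w=\|v^*-v^\leftarrow\|_\Pi$. Extend the trajectory to all of $\mathbb Z$, and set
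$$G_t^\pm=\sum_{j\ge0}\gamma^j\delta_{t\pm j}^\pm=e^\pm(s_t)+U_t^\pm .$$
Put $u=\max_\pm\|e^\pm(s_0)\|_4$ and $g=u+V^{1/4}$. Then $\|G_t^\pm\|_4\le g$ and $u^4\le\zeta^2(\mathcal E+w)^2$.

Unrolling Algorithm 1 and exchanging the order of summation gives
$$Q=\frac1N\sum_{t=0}^{N-1}\big(G_t^--\gamma^tG_0^-\big)\big(G_t^+-\gamma^{N-t}G_N^+\big).$$
Since $\sum_{t<N}(\gamma^t+\gamma^{N-t}+\gamma^N)\le3H$, the $L^2$ distance from $Q$ to $\frac1N\sum_tG_t^-G_t^+$ is at most $3Hg^2/N\le3g^2\sqrt{H/N}$.

Next, decompose
$$G_t^-G_t^+=(e^+e^-)(s_t)+e^+(s_t)U_t^-+G_t^-U_t^+.$$
The time average of the first term has mean $\langle e^+,e^-\rangle_\Pi$. By the definition of $\tau$, its variance is at most $\tau u^4/N$. By Lemma 2, the time averages of the other two terms have second moments at most $2Hg^4/N$. Finally, $|\langle e^+,e^-\rangle_\Pi-\mathcal E^2|\le\mathcal Ew$.

Define
$$\beta=\sqrt{HV/N}+(H+\tau)\zeta^2/N+w^2.$$
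Combining the bounds above,
$$\mathbb E(Q-\mathcal E^2)^2\le C\Big\{\frac{HV}N+\frac{(H+\tau)\zeta^2}N(\mathcal E^2+w^2)+\mathcal E^2w^2\Big\}\le C(\beta^2+\beta\mathcal E^2).$$
We also have the pointwise inequalities
$$(\widehat{\mathcal E}-\mathcal E)^2\le|Q-\mathcal E^2|,\qquad \mathcal E^2(\widehat{\mathcal E}-\mathcal E)^2\le(Q-\mathcal E^2)^2. \tag{6}$$
Use the first when $\mathcal E^2\le\beta$ and the second otherwise. In both cases $\mathbb E(\widehat{\mathcal E}-\mathcal E)^2\le C\beta$. Lemma 3 bounds $w^2$. ∎

### 6.6 Proof of Theorem 5

The condition $L\le H\log n$ gives $\Lambda\le\log n$. If $m=0$, then $L=1$ or $\log n<16$. In either case $\Lambda\le16$, and the bound $4H^2$ suffices. Now let $m\ge1$. The statistic uses $2m\ell\le L$ transitions.

**Bias.** Let $e=v^*-v$ and $b=(I-\gamma^\ell P^\ell)e$. By reversibility, both $d_t^+$ and $d_t^-$ have conditional mean $b(s_t)$ given $s_t$. The Markov property gives $\mathbb E[d_\ell^-d_{(j+1)\ell}^+]=\langle b,P^{j\ell}b\rangle_\Pi$. Since $P$ is self-adjoint,
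$$\mathbb EQ=\|h(P^\ell)b\|_\Pi^2=\|e-\rho\,T_m(P^\ell)e\|_\Pi^2,\qquad \rho=1/T_m(\gamma^{-\ell})\le1.$$
As $\|T_m(P^\ell)\|_\Pi\le1$, it follows that $|\mathbb EQ-\mathcal E^2|\le3\rho\,\mathcal E^2\le12\rho H^2$.

To bound $\rho$, note that $\gamma^{-\ell}\ge e^{\ell/H}\ge\cosh\sqrt{2\ell/H}$. Hence $\rho\le2\exp(-m\sqrt{2\ell/H})$. Since $\ell\ge L/(4m)$ and $m\ge\min\{L,\log n\}/32$, this gives $\rho\le2e^{-\Lambda/8}$.

**Variance.** The Chebyshev recurrence shows that the absolute coefficients of $T_m$ sum to at most $3^m$. Each of the $m$ coefficients of $h$ is therefore at most $1+3^m$ in absolute value, and
$$\sum_j|a_j|\le m^2(1+3^m)^2\le36^m\le n^{1/4}.$$
Telescoping gives $|d_t^\pm|\le2H$. So $Q$ has standard deviation at most $4H^2n^{-1/4}\le4H^2e^{-\Lambda/8}$.

By (6), the risk is at most $\mathbb E|Q-\mathcal E^2|\le28H^2e^{-\Lambda/8}$. ∎

## 7 Discussion

A trajectory carries information about the approximation error that no number of isolated transitions provides. For reversible chains, this information is enough to estimate the error on an arbitrarily large state space. For general chains, entropy production determines the worst-case error that can remain hidden. A bound on it must come from knowledge of the system, since the last construction in Section 6.2 shows that reversibility cannot itself be verified with a dimension-free sample size.

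Three questions remain open here. Theorem 1 assumes $\tau_0\ge8H$, and classes of faster chains may allow better rates. The instance-specific bounds differ by the kurtosis $\kappa$, so the exact local constant is unknown. Finally, our lower bounds use state spaces so large that states do not repeat, and we have not determined the risk as a function of $D$.
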